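# Learning from Gradients with Few Parameters and Little Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what mini-batch gradient descent can learn on $n$-bit inputs, when gradients are averaged over $b$ examples and rounded to precision $\rho$. Abbe, Kamath, Malach, Sandon and Srebro (2021) showed that it simulates every sample-based learner if $b<1/(8\rho)$, and that it collapses to statistical query (SQ) learning if $b\gg\log(n)/\rho^2$. They left the range in between open. We settle this range, and find that the answer depends on the size of the model. With $O((b\rho)^2\log n)$ parameters, the method still collapses to SQ, and this threshold is sharp away from the two ends of the range. A similar collapse holds when examples are reused, even for full-batch gradient descent. With an arbitrary polynomial number of parameters, all classes of polynomial VC dimension can be learned to error $\varepsilon$ if and only if $b\rho\ln(1+\rho/\varepsilon)=O(\log n)$. To prove the collapse, we extend an example-swapping argument of Dagan and Shamir (2018) to adaptively chosen statistics.

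## 1 Introduction

A gradient method never looks at its examples directly. It sees averages of per-example gradients, and only to finite precision. For this reason, lower bounds against statistical queries, which return approximate expectations, are often read as lower bounds against gradient descent. However, a batch average is not an expectation, and its fluctuations carry information about individual examples. Whether the SQ reading is valid depends on whether a learner can use that information.

Abbe et al. (2021) made this question precise. A differentiable model with $p$ parameters is trained for $T$ steps. Each step averages gradients in $[-1,1]^p$ over $b$ fresh examples and rounds the result to a multiple of $\rho$. They resolved two cases:

- If $\rho<1/(8b)$, the contribution of a single example survives the rounding. A suitable model can then read off examples and simulate any sample-based learner.
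- If $b\rho^2\ge C\log(Tp/\delta)$, then with probability $1-\delta$ the rounding swallows all sampling fluctuations. The method can then be simulated with statistical queries.

For polynomial $T$ and $p$, this leaves the range
$$
1/\rho\ \lesssim\ b\ \lesssim\ \log(n)/\rho^2, \tag{1}
$$
in which the rounding hides each example but need not hide their combined fluctuation. Abbe et al. left open where the method then lies between SQ and PAC learning.

In this paper, we answer their question. Write $\Delta=b\rho$ for the rounding error, measured in numbers of examples. Our contributions are as follows.

- **Small models collapse to SQ.** The method can be simulated by statistical queries with overhead $\mathrm{poly}(n,T,b)\cdot e^{O(p/\Delta^2)}$. Thus a batch size of $\sqrt p/\rho$ already causes the collapse, and this can be far below $1/\rho^2$. The exponent is tight: for $\sqrt n\le\Delta\le c\sqrt b$, learning parities takes $\Theta(n\Delta^2)$ parameters.
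- **The collapse survives data reuse.** If each example is used in up to $\ell$ steps, the overhead is polynomial whenever $\Delta^2\ge n^{\Omega(1)}\ell p$. This includes full-batch gradient descent.
- **Large models are strictly intermediate.** Up to polynomial factors, the resources needed to PAC learn to error $\varepsilon$ are $\exp(\Theta(\Delta\ln(1+\rho/\varepsilon)))$. Hence polynomial-size models go beyond SQ throughout (1), but reach every inverse-polynomial error only when $\Delta=O(1)$.

The first two results follow from a general theorem about algorithms that ask adaptive noisy sums of one data set. It states that such an algorithm can tell two distributions apart only if they differ on a low-order correlation between its own queries.

### Related Work

Many hardness results for gradient methods rest on the SQ model of Kearns (1998), or on the orthogonality arguments used to analyze it (Blum et al., 1994). Three features distinguish our collapse theorems from this literature.

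- *The perturbation can be much smaller than the sampling error.* Shalev-Shwartz et al. (2017) consider approximate population gradients. The lower bounds of Abbe and Sandon (2020) and Abbe et al. (2021) need the perturbation to dominate the fluctuation of a batch.
- *Only sums are perturbed.* Equivalences with SQ are known when each example is privatized or compressed separately (Kasiviswanathan et al., 2011; Steinhardt et al., 2016). Here $b$ examples share one perturbation, as in the noisy-sum model of Blum et al. (2005).
- *The model and the distribution are arbitrary.* Barzilai and Shamir (2026) also study limitations of SGD beyond the SQ framework, for multi-index models.

Our main technique comes from Dagan and Shamir (2018), who proved memory and communication lower bounds for detecting correlations. They showed that randomly rounded block statistics of uncorrelated features are nearly independent. Their proof swaps one example at a time, and expands its effect on the probability of a fixed output in terms of correlations between the features. A rounded mini-batch gradient is a statistic of the same kind, and working with a fixed output turns out to be what allows adaptivity.

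For the one-pass case, the closest argument is the hybrid of Cheu and Ullman (2021), who used it to prove parity lower bounds for pan-private algorithms. Our Theorem 2 has the same structure. The passage from distinguishing tests to SQ simulation follows Feldman (2017). Our upper bounds combine reconstruction from noisy sums (Dinur and Nissim, 2003), the halving algorithm (Littlestone, 1988), and the device of Abbe et al. (2021) for recording query answers in the weights. We are not aware of earlier work that resolves the range (1).

Section 2 gives definitions, Section 3 states the results, and Section 4 explains the ideas behind them. Appendix A contains the proofs, and Appendix B adds a polynomial-time simulation of noise-tolerant learners.

## 2 Preliminaries

Let $\mathcal X=\{0,1\}^n$ and $\mathcal Z=\mathcal X\times\{0,1\}$. For a distribution $\mu$ on $\mathcal Z$, write $\mu(\psi)=\mathbb E_{z\sim\mu}\psi(z)$ and $\mathcal L_\mu(f)=\mathbb E_{(x,y)\sim\mu}(f(x)-y)^2$. We identify a multiset with its vector of multiplicities. The letters $c,C$ denote positive numerical constants, and $d_{TV}$ denotes total variation distance.

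### 2.1 Gradient methods and statistical queries

The data $z_1,\dots,z_m$ are i.i.d. from $\mu$. A *schedule* is a fixed sequence of batches $I_1,\dots,I_T\subseteq[m]$, each of size $b$. It has $\ell$ *passes* if every index lies in at most $\ell$ batches. We discard unused examples, so $m\le Tb$.

**Definition 1.** A $(T,b,p,\rho,\ell)$-*gradient method* consists of a model $f_w(x)$ differentiable in $w\in\mathbb R^p$, a possibly random initialization $w_0$, a step size $\eta$, and a schedule with $\ell$ passes. Let $\phi_t(x,y)$ be the gradient of $\frac12(f_w(x)-y)^2$ at $w_{t-1}$, clipped entrywise to $[-1,1]$. Step $t$ sets $w_t=w_{t-1}-\eta g_t$, where $g_t$ is any *valid rounding*, meaning
$$
g_t\in\rho\mathbb Z^p,\qquad \Big\|g_t-\frac1b\sum_{i\in I_t}\phi_t(z_i)\Big\|_\infty\le\frac{3\rho}4 .
$$
The *error* of the method on $\mu$ is $\mathbb E\max\mathcal L_\mu(f_{w_T})$, where the maximum is over valid roundings.

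The case $\ell=1$ is the mini-batch model of Abbe et al. (2021), and the case $m=b$, $\ell=T$ is full-batch gradient descent. Throughout, $\Delta=b\rho$.

An *SQ learner with tolerance $\tau$* adaptively chooses functions $\psi:\mathcal Z\to[-1,1]$, and for each receives an arbitrary number within $\tau$ of $\mu(\psi)$.

### 2.2 Noisy sums and tests

**Definition 2.** A *noisy-sum algorithm* has a schedule and a random seed. In round $t$ it chooses $\phi_t:\mathcal Z\to[-1,1]^p$, as a function of the seed and earlier answers, and receives
$$
Y_t=\sum_{i\in I_t}\phi_t(z_i)+N_t,
$$
where $N_1,\dots,N_T$ are i.i.d. noise vectors. The $Tp$ coordinates of $\phi_1,\dots,\phi_T$ are its *scalar queries*. Its *transcript* consists of the seed and the answers, and has law $\Pi_\mu$.

**Definition 3.** The algorithm is $(\delta,\gamma)$-*testable* if for every $\mu_0$ there is a random function $\psi:\mathcal Z\to[-1,1]$ such that, for every $\mu$,
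$$
d_{TV}(\Pi_\mu,\Pi_{\mu_0})>\delta\quad\Longrightarrow\quad\mathbb E_\psi|\mu(\psi)-\mu_0(\psi)|\ge\gamma .
$$

The law of $\psi$ may depend on $\mu_0$, but not on $\mu$.

## 3 Main results

We first show that noisy-sum algorithms are testable (Subsection 3.1). We apply this to small models in Subsection 3.2, and treat large models in Subsection 3.3.

### 3.1 A General Theorem

**Theorem 1.** *Consider a noisy-sum algorithm with $\ell$ passes and noise $\mathcal N(0,\sigma^2I_p)$, where $\sigma\ge1$. Let $B=\ell p/\sigma^2$ and $0<\delta<1$. If an integer $r\ge4eB$ satisfies*
$$
m\,(eB/r)^{r/2}\le\delta/4, \tag{2}
$$
*then the algorithm is $(\delta,\gamma)$-testable with $\gamma=\delta^2/\big(4m(Tp+1)^{2r}\big)$.*

The test is a product of at most $r$ scalar queries. If $B$ is polynomially small and $m/\delta$ is polynomially bounded, then $r$ is a constant. In particular, $\sigma$ need not be comparable to the sampling error $\sqrt b$.

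For one pass, we obtain a sharper bound that allows other noise distributions.

**Theorem 2.** *Consider a one-pass noisy-sum algorithm whose noise has density $\nu$. Suppose that some density $\nu_*$ satisfies*
$$
\int\frac{\nu(v-u)^2}{\nu_*(v)}\,dv\le\Gamma\qquad\text{for all }u\in[-1,1]^p. \tag{3}
$$
*Then for every $0<\delta<1$, the algorithm is $(\delta,\gamma)$-testable with $\gamma=\delta^2/(m^2\Gamma)$.*

Testability has two consequences.

**Lemma 1.** *Consider a $(\delta,\gamma)$-testable algorithm, with $\gamma\le1$.*

*(a) A deterministic SQ algorithm, making $O(n^2/\gamma^4)$ queries to $\mu$ with tolerance $\gamma/8$, finds a distribution $\hat\mu$ with $d_{TV}(\Pi_\mu,\Pi_{\hat\mu})\le\delta$.*

*(b) Let $\mu_i=(1+g_i)\mu_0$ for $i\in[k]$, where the $g_i$ are pairwise orthogonal in $L_2(\mu_0)$ and have norm at most $1$. Then $d_{TV}(\Pi_{\mu_i},\Pi_{\mu_0})>\delta$ for at most $\gamma^{-2}$ indices $i$.*

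### 3.2 Small Models

Adding a little noise before rounding to the nearest multiple of $\rho$ gives a valid rounding. The general theorems therefore apply to gradient methods.

**Theorem 3.** *Fix a $(T,b,p,\rho,\ell)$-gradient method and $0<\delta<1$. In each case below, there is a deterministic SQ learner that makes $O(n^2/\gamma^4)$ queries with tolerance $\gamma/8$, and whose loss on every $\mu$ exceeds the error of the method by at most $2\delta$.*

*(a) If $\ell=1$ and $\Delta\ge1/8$, one can take $\gamma=\delta^2(Tb)^{-2}e^{-Cp/\Delta^2}$.*

*(b) If $T,b,p,1/\delta\le n^{c_1}$ and $\Delta^2\ge n^{c_2}\ell p$ for constants $c_1,c_2>0$, then for large $n$ one can take $\gamma=n^{-c_3}$, where $c_3$ depends only on $c_1,c_2$.*

To see that the exponent $p/\Delta^2$ is correct, consider parities. For nonzero $s\in\{0,1\}^n$, let $\mu_s$ be the distribution with uniform $x$ and $y=\langle s,x\rangle\bmod2$. We say that a method *learns parities* if its error is at most $1/8$ on every $\mu_s$.

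**Theorem 4.** *The following hold for all large $n$.*

*(a) A one-pass method that learns parities, with $\Delta\ge1/8$ and $Tb\le2^{n/8}$, has $p\ge cn\Delta^2$.*

*(b) A method with $\ell$ passes that learns parities, with $\Delta\ge\sqrt n$ and polynomially bounded $T,b,p$, has $\ell p=\Omega(n\Delta^2/\log^2n)$.*

*(c) If $\Delta\ge\sqrt n$, $b\rho^2\le2^{-13}$ and $b\le2^n$, then some method with $T=1$ and $p\le Cn\Delta^2$ learns parities.*

**Remark 1 (The threshold is sharp).** Let $T$ and $b$ be polynomially bounded. Theorem 3(a) gives a polynomial SQ simulation when $p=O(\Delta^2\log n)$. Suppose instead that $p=\omega(\Delta^2\log n)$, with $\Delta^2=\omega(\log n)$ and $b\rho^2\le2^{-13}$. Theorem 4(c) then learns parities on the first $n'=\lfloor\min(n,\Delta^2,p/(C\Delta^2))\rfloor=\omega(\log n)$ bits. This is impossible with polynomially many queries of inverse-polynomial tolerance (Blum et al., 1994).

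**Remark 2 (Other perturbations).** The lower bounds in this subsection use a fixed randomized rounding rule, which knows nothing about the distribution. Theorem 2 also covers two other common perturbations. Gaussian noise of standard deviation $\rho$ on the average gradient satisfies (3) with $\nu_*=\nu$ and $\Gamma=e^{p/\Delta^2}$. Unbiased stochastic rounding adds noise uniform on $[0,\Delta]^p$ to the sum and rounds down. It satisfies (3) with $\nu_*$ uniform on $[-1,\Delta+1]^p$ and $\Gamma=(1+2/\Delta)^p$.

### 3.3 Large Models

We now allow any number of parameters. A method *learns a class* $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ *to error* $\varepsilon$ if its error is at most $\varepsilon$ on every distribution labeled by a member of $\mathcal H$. Define
$$
\Lambda=b\rho\,\ln(1+\rho/\varepsilon).
$$

**Theorem 5.** *Let $\Delta\ge1/8$, $\rho\le c$, $0<\varepsilon\le1/16$ and $n\ge7$.*

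*(a) Every class $\mathcal H$ is learned to error $\varepsilon$ by a one-pass method with*
$$
T,\,p\le e^{C\Lambda}\cdot\mathrm{poly}\big(n,b,\log|\mathcal H|,\log(1/\varepsilon)\big).
$$

*(b) Any method, with any number of passes, that learns the class of parity functions to error $\varepsilon$ has*
$$
Tp\ge c\min\big(e^{c\Lambda},\,\rho^22^n\big).
$$

By Sauer's lemma, a class has polynomial VC dimension exactly when $\log|\mathcal H|$ is polynomial. So for polynomially bounded $b,1/\rho,1/\varepsilon$, all such classes can be learned to error $\varepsilon$ with polynomial $T,p$ **if and only if $\Lambda=O(\log n)$**.

The two ends of (1) are special cases of this condition. For constant $\varepsilon$, it reads $b\rho^2=O(\log n)$, and it holds for every inverse-polynomial $\varepsilon$ exactly when $b\rho=O(1)$. In between, gradient descent learns parities to constant error, which SQ learners cannot do. However, it cannot learn them to error $\rho/n$ under all distributions, which PAC learners can.

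**Remark 3 (Scope).** Theorems 3–5 count queries, steps and parameters. The SQ learner in Theorem 3 need not run in polynomial time. The lower bounds apply to every differentiable model, including neural networks, whereas the upper bounds use specially constructed models. Appendix B gives an upper bound that is also computationally efficient.

## 4 Proof Ideas

We sketch the proof of Theorem 1. To compare data from $\mu$ with data from $\mu_0$, we replace the examples one at a time. The obstacle is adaptivity: changing one example changes the early answers, and with them all later queries.

Dagan and Shamir (2018) bound the probability of one fixed output. They condition on all examples but one, and write this probability as a product with one factor for each statistic. Random rounding makes each factor depend only weakly on the remaining example. Expanding the product shows that the law of that example enters only through correlations between the features, with weights that decay with the order.

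Fixing the output also removes our obstacle, because *a fixed transcript determines all the queries*. Suppose the remaining example $z$ takes part in the scalar queries $a_1,a_2,\dots$. Its effect on the density of the transcript is the factor
$$
\prod_j\exp\Big(\frac{\xi_ja_j(z)}\sigma-\frac{a_j(z)^2}{2\sigma^2}\Big),
$$
where the $\xi_j$ do not depend on $z$. We expand this product and treat its terms in two groups.

- *High orders* are small for every $z$. Although the queries are adaptive, the product is a martingale. This bounds its degree-$d$ part by $(eB/d)^{d/2}$ in $L_2$.
- *Low orders* are products of a few queries. We cannot assume that $\mu$ and $\mu_0$ agree on these, so we stop the algorithm just before they first disagree.

The stopped algorithm cannot distinguish $\mu$ from $\mu_0$. If the original one can, then the stop must be likely even under $\mu_0$. We can therefore find a distinguishing product by running the algorithm on $\mu_0$ alone. Lemma 1 uses such products to correct a guess $\mu_0$, until the algorithm behaves on the guess as it does on $\mu$.

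Theorem 5 describes what happens when there are too many queries for this argument. With $2^L\,\mathrm{poly}(n,b,L)$ sums, one can reconstruct all but $O(\Delta+\Delta^2/L)$ examples of a batch. A learner makes progress whenever a batch contains sufficiently more mistakes than that. Conversely, a region of mass $\varepsilon$ moves a batch sum by $\Omega(\Delta)$ from its mean only with probability $e^{-\Omega(\Lambda)}$. Until this happens, the region is visible only through expectations.

## References

- E. Abbe, P. Kamath, E. Malach, C. Sandon and N. Srebro. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.
- E. Abbe and C. Sandon. On the universality of deep learning. *NeurIPS*, 2020.
- D. Barzilai and O. Shamir. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704, 2026.
- A. Blum, C. Dwork, F. McSherry and K. Nissim. Practical privacy: the SuLQ framework. *PODS*, 2005.
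- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
- A. Cheu and J. Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.
- Y. Dagan and O. Shamir. Detecting correlations with little memory and communication. *COLT*, 2018.
- I. Dinur and K. Nissim. Revealing information while preserving privacy. *PODS*, 2003.
- V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.
- A. Gilbert, Y. Li, E. Porat and M. Strauss. Approximate sparse recovery: optimizing time and measurements. *STOC*, 2010.
- J. Justesen. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory*, 1972.
- S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.
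- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 1998.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- S. Shalev-Shwartz, O. Shamir and S. Shammah. Failures of gradient-based deep learning. *ICML*, 2017.
- J. Steinhardt, G. Valiant and S. Wager. Memory, communication, and statistical queries. *COLT*, 2016.

## Appendix A: Proofs

### A.1 Proof Preliminaries

We use the Chernoff and Hoeffding bounds, together with the following standard facts.

**Hermite polynomials.** We have $e^{a\xi-a^2/2}=\sum_{j\ge0}H_j(\xi)a^j/j!$, and $\mathbb EH_j(\xi)^2=j!$ for a standard Gaussian $\xi$.

**Bennett's inequality.** If $X_i$ are independent and centered, with $|X_i|\le M$ and total variance at most $v$, then
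$$
\Pr\Big[\Big|\sum_iX_i\Big|\ge u\Big]\le2\exp\Big(-\frac u{2M}\ln\Big(1+\frac{Mu}v\Big)\Big). \tag{4}
$$

**Fourth moments.** Let $Z=\sum_i\epsilon_iw_i$, where the $\epsilon_i$ are 4-wise independent uniform signs. Then $\mathbb EZ^4\le3\|w\|_2^4$, so the Hölder and Paley–Zygmund inequalities give
$$
\mathbb E|Z|\ge\|w\|_2/\sqrt3,\qquad\Pr\big[|Z|\ge\|w\|_2/2\big]\ge3/16. \tag{5}
$$

**Parities.** Let $\mu_{\mathrm u}$ be uniform on $\mathcal Z$ and let $k=2^n-1$. Then $\mu_s=(1+g_s)\mu_{\mathrm u}$, where the functions $g_s(x,y)=(-1)^{y+\langle s,x\rangle}$ are orthonormal. For $f:\mathcal X\to[0,1]$ and $F=1-2f$, we have $\mathcal L_{\mu_s}(f)\ge\frac14-\frac12\hat F(s)$. By Parseval's identity,
$$
\frac1k\sum_{s\ne0}\mathcal L_{\mu_s}(f)\ge\frac14-\frac1{2\sqrt k}. \tag{6}
$$

In the simulations and lower bounds we clip the final predictor to $[0,1]$. This does not increase its loss, and it bounds the loss by $1$.

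### A.2 Proof of Theorem 1

Put $K=Tp+1$ and $\tau=\delta/(2mK^r)$, and fix $\mu,\mu_0$. Call a list of scalar queries *safe* if every product $\psi$ of at most $r$ of them, with repetitions allowed, satisfies $|\mu(\psi)-\mu_0(\psi)|\le\tau$.

**Lemma 2.** *Under the assumptions of Theorem 1, if the list of scalar queries is safe on every transcript, then $d_{TV}(\Pi_\mu,\Pi_{\mu_0})\le\delta/2$.*

*Proof.* We change the laws of $z_1,\dots,z_m$ from $\mu$ to $\mu_0$ one at a time. It suffices to show that each change costs at most $\delta/(2m)$ in total variation, conditionally on the seed and on all other examples.

Fix an index $i$ and these values. Let $P_z$ be the law of the answers when $z_i=z$, and let $P_*$ be their law when example $i$ is left out of every sum. Under $P_*$, the vectors
$$
\frac1\sigma\Big(Y_t-\sum_{i'\in I_t\setminus\{i\}}\phi_t(z_{i'})\Big)
$$
are independent standard Gaussians. Let $a_1,\dots,a_J$ be the scalar queries of the rounds with $i\in I_t$, in order, and let $\xi_1,\dots,\xi_J$ be the corresponding coordinates of these vectors. Then $J\le\ell p$. The $a_j$ and $\xi_j$ are functions of the transcript, and each $a_j$ is determined before $\xi_j$ is drawn.

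For $\lambda\in\mathbb C$, define
$$
W_z(\lambda)=\prod_{j=1}^J\exp\Big(\frac{\lambda\xi_ja_j(z)}\sigma-\frac{\lambda^2a_j(z)^2}{2\sigma^2}\Big)=\sum_{d\ge0}\lambda^dW_{z,d}.
$$
Multiplying the conditional densities of the answers gives $dP_z/dP_*=W_z(1)$. The cost of the change is therefore
$$
\frac12\,\mathbb E_*\Big|\sum_z\big(\mu(z)-\mu_0(z)\big)\sum_{d\ge0}W_{z,d}\Big|. \tag{7}
$$

*Degrees at most $r$.* By the Hermite expansion,
$$
W_{z,d}=\sigma^{-d}\sum_{\alpha\in\mathbb N^J,\,|\alpha|=d}\ \prod_j\frac{H_{\alpha_j}(\xi_j)}{\alpha_j!}\ \prod_ja_j(z)^{\alpha_j}.
$$
The first product has expected absolute value at most $1$. On every transcript, the expectations of the second product under $\mu$ and $\mu_0$ differ by at most $\tau$. There are at most $K^r$ multi-indices with $|\alpha|\le r$, and $\sigma\ge1$. These degrees thus contribute at most $K^r\tau/2=\delta/(4m)$ to (7).

*Degrees above $r$.* For real $a$ and a standard Gaussian $\xi$,
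$$
\mathbb E\big|e^{\lambda a\xi-\lambda^2a^2/2}\big|^2=e^{(2(\operatorname{Re}\lambda)^2-\operatorname{Re}(\lambda^2))a^2}=e^{|\lambda|^2a^2}.
$$
Conditioning successively on the past gives $\mathbb E_*|W_z(\lambda)|^2\le e^{|\lambda|^2B}$. Averaging over the circle $|\lambda|=R$ gives $R^{2d}\,\mathbb E_*W_{z,d}^2\le e^{R^2B}$. Taking $R^2=d/B$, we get $\mathbb E_*|W_{z,d}|\le(eB/d)^{d/2}$ for every $z$.

Since $\|\mu-\mu_0\|_1\le2$ and $eB/r\le1/4$, these degrees contribute at most
$$
\sum_{d>r}(eB/r)^{d/2}\le(eB/r)^{r/2}\le\frac\delta{4m},
$$
where the last step is (2). ∎

Now consider an arbitrary algorithm, and let $F$ be the set of transcripts on which its list of queries is not safe. Modify the algorithm so that, from the first round in which the list would become unsafe, it asks only the zero query. Let $\Pi'_\mu$ be the transcript law of the modified algorithm, to which Lemma 2 applies. Outside $F$, the two algorithms have the same transcript density. So for every event $G$,
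$$
\Pi_{\mu_0}(G)-\Pi_\mu(G)\le\Pi_{\mu_0}(F)+\Pi'_{\mu_0}(G\setminus F)-\Pi'_\mu(G\setminus F)\le\Pi_{\mu_0}(F)+\delta/2 .
$$
Hence $d_{TV}(\Pi_\mu,\Pi_{\mu_0})>\delta$ implies $\Pi_{\mu_0}(F)>\delta/2$.

To draw $\psi$, run the original algorithm on $\mu_0$, list its scalar queries together with the constant function $1$, and multiply $r$ independent uniform entries of this list. This procedure does not involve $\mu$. On $F$, it yields $|\mu(\psi)-\mu_0(\psi)|>\tau$ with probability at least $K^{-r}$. Therefore
$$
\mathbb E|\mu(\psi)-\mu_0(\psi)|\ge\frac\delta2\,K^{-r}\tau=\gamma .\qquad∎
$$

### A.3 Proof of Theorem 2

Order the $m=Tb$ examples by the round in which they are used. Let hybrid $i$ draw the first $i$ examples from $\mu_0$ and the rest from $\mu$.

Suppose example $i$ is used in round $t$. In hybrids $i-1$ and $i$, the history before round $t$ is distributed as under $\mu_0$. Given this history, both transcripts are obtained by applying the same channel to $\phi_t(z_i)+N_t$. Their distance is thus at most
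$$
\frac12\,\mathbb E\int\Big|\sum_z\big(\mu(z)-\mu_0(z)\big)\,\nu(v-\phi_t(z))\Big|\,dv .
$$

Choose $t$ uniformly, generate $\phi_t$ by running the algorithm on $\mu_0$, draw $V\sim\nu_*$, and set $W(z)=\nu(V-\phi_t(z))/\nu_*(V)$. Summing over the hybrids gives
$$
d_{TV}(\Pi_\mu,\Pi_{\mu_0})\le\frac m2\,\mathbb E|\mu(W)-\mu_0(W)| .
$$
By (3), $\mathbb EW(z)^2\le\Gamma$ for every $z$. Put $R=m\Gamma/(2\delta)$ and $\psi=\min(W,R)/R$. Since $(W-R)_+\le W^2/(4R)$,
$$
d_{TV}(\Pi_\mu,\Pi_{\mu_0})\le\frac{mR}2\,\mathbb E|\mu(\psi)-\mu_0(\psi)|+\frac{m\Gamma}{4R}.
$$
The last term equals $\delta/2$. If the left side exceeds $\delta$, the expectation therefore exceeds $\delta/(mR)\ge\gamma$. ∎

### A.4 Proof of Lemma 1

**(a)** Let $J=\lceil32\ln|\mathcal Z|/\gamma^2\rceil$. Given $\mu_0$, draw independent copies $\psi_1,\dots,\psi_J$ of its test. We apply symmetrization, the contraction lemma and Massart's lemma (Shalev-Shwartz and Ben-David, 2014, Chapter 26). With independent uniform signs $\epsilon_j$, they give
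$$
\mathbb E\sup_\mu\Big[\mathbb E|(\mu-\mu_0)(\psi)|-\frac1J\sum_j|(\mu-\mu_0)(\psi_j)|\Big]\le2\,\mathbb E\max_z\frac1J\sum_j\epsilon_j\psi_j(z)\le2\sqrt{\frac{2\ln|\mathcal Z|}J}\le\frac\gamma2 .
$$
Here we used that a linear function of $\mu$ is maximized at a point mass. So for each $\mu_0$, we can fix a list of $J$ functions with the following property: whenever $d_{TV}(\Pi_\mu,\Pi_{\mu_0})>\delta$, some function in the list has $|(\mu-\mu_0)(\psi_j)|\ge\gamma/2$.

Start from the uniform distribution $\mu_0$, and query its list with tolerance $\gamma/8$. If every answer is at distance less than $3\gamma/8$ from $\mu_0(\psi_j)$, then all true gaps are below $\gamma/2$, and we return $\hat\mu=\mu_0$.

Otherwise, we know a function $\psi=\pm\psi_j$ with $\mu(\psi)-\mu_0(\psi)\ge\gamma/4$. Replace $\mu_0$ by the distribution proportional to $\mu_0e^{\gamma\psi/4}$, and repeat. By Hoeffding's lemma, this decreases $\mathrm{KL}(\mu\|\mu_0)$ by
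$$
\frac\gamma4\mu(\psi)-\ln\mu_0\big(e^{\gamma\psi/4}\big)\ge\frac{\gamma^2}{16}-\frac{\gamma^2}{32}=\frac{\gamma^2}{32}.
$$
The divergence is initially at most $\ln|\mathcal Z|$. Hence there are at most $J$ updates and $J(J+1)$ queries.

**(b)** By the Jensen and Bessel inequalities,
$$
\sum_i\big(\mathbb E|(\mu_i-\mu_0)(\psi)|\big)^2\le\mathbb E\sum_i\langle g_i,\psi\rangle_{\mu_0}^2\le1 .
$$
Each index whose distance exceeds $\delta$ contributes at least $\gamma^2$. ∎

### A.5 Proof of Theorem 3

Run the method as a noisy-sum algorithm, taking $g_t$ to be a point of $\rho\mathbb Z^p$ nearest to $Y_t/b$. This rounding is valid whenever $\|N_t\|_\infty\le\Delta/4$. We will choose the noise so that the algorithm is $(\delta,\gamma)$-testable, and so that all its roundings are valid with probability at least $1-\delta$.

Given such noise, the expected loss under $\Pi_\mu$ is at most the error of the method plus $\delta$. The SQ learner finds $\hat\mu$ by Lemma 1(a), and outputs the average of the clipped final predictor under $\Pi_{\hat\mu}$. Passing to $\Pi_{\hat\mu}$ costs at most another $\delta$. Averaging does not increase the loss, by convexity.

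**(a)** Put $a=\Delta/4$. Let $h(v)=a^{-1/2}\cos(\pi v/(2a))$ on $[-a,a]$, and $h=0$ elsewhere. Give the noise independent coordinates with density $h^2$, so that all roundings are valid.

The function $h$ is Lipschitz with constant $\lambda=\frac\pi2a^{-3/2}$. Let $\tilde\nu=h^2+\lambda^2$ on $[-a-1,a+1]$, and $\tilde\nu=0$ elsewhere. Its mass is $1+\beta$, where $\beta=\lambda^2(2a+2)$. Since $a\ge1/32$, we have $\beta=O(\Delta^{-2})$.

For $|u|\le1$, the shift $h_u=h(\cdot-u)$ is supported in that interval and satisfies $|h_u-h|\le\lambda$. On the interval we therefore have
$$
|h_u^2-\tilde\nu|\le2h\lambda+\lambda^2\le\lambda\sqrt{5\tilde\nu}.
$$
Consequently,
$$
\int\frac{h_u^4}{\tilde\nu}=\int\frac{(h_u^2-\tilde\nu)^2}{\tilde\nu}+2-(1+\beta)\le1+4\beta .
$$
Taking $\nu_*$ to be the $p$-fold product of $\tilde\nu/(1+\beta)$ gives (3) with $\Gamma=e^{5\beta p}$. Theorem 2 now gives the claimed $\gamma$.

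**(b)** Use Gaussian noise with
$$
\sigma^2=\frac{\Delta^2}{32\ln(2Tp/\delta)}. \tag{8}
$$
By a union bound, all $Tp$ noise coordinates lie in $[-\Delta/4,\Delta/4]$ with probability at least $1-\delta$. For large $n$, we have $\sigma\ge1$ and $eB\le n^{-c_2/2}\le1/4$. Since $m/\delta\le n^{3c_1}$, condition (2) holds for a constant $r$ depending only on $c_1,c_2$. Theorem 1 then gives an inverse-polynomial $\gamma$. ∎

### A.6 Implementing sums by gradient steps

A *label-sum algorithm of width $q$* is a deterministic procedure of the following form. In round $t$ it chooses a label $\bar y_t$ and a map $\Phi_t:\mathcal X\to[-1,1]^q$, based on earlier answers. For a fresh batch, it receives $\sum_{i:y_i=\bar y_t}\Phi_t(x_i)$, with an arbitrary error of at most $4\Delta$ in each coordinate. At the end it outputs a predictor. The next lemma is a version of the construction of Abbe et al. (2021).

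**Lemma 3.** *If $\rho\le1/2$, every $T$-round label-sum algorithm of width $q$ is implemented by a $(T,b,T(q+1),\rho,1)$-gradient method.*

*Proof.* Start at $w_0=0$ with step size $1$, so that all iterates lie in $\rho\mathbb Z^p$. We can prescribe the value $A_u(x)$ and the gradient $G_u(x)$ of the model freely at each lattice point $u$. Indeed, take
$$
f_w(x)=\sum_u\zeta(w-u)\big(A_u(x)+\langle w-u,G_u(x)\rangle\big),
$$
where $\zeta$ is smooth, equals $1$ near $0$, and is supported in $(-\rho/2,\rho/2)^p$.

Split $u$ into blocks $(u_t,c_t)\in\mathbb R^q\times\mathbb R$, and interpret $2bu_t$ as the answer in round $t$. If no $c_t$ is zero, let $A_u$ be the algorithm's output and let $G_u=0$. Otherwise, let $t$ be the first index with $c_t=0$, and put $\epsilon=2\bar y_t-1$. Set $A_u=1-\bar y_t-2\rho\epsilon$, and let $G_u(x)$ equal $\frac\epsilon2(\Phi_t(x),1)$ on block $t$ and zero elsewhere.

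The negative loss gradient on block $t$ is then
$$
\tfrac12\big(\mathbf 1[y=\bar y_t]+2\rho\big)\,(\Phi_t(x),1),
$$
which is unaffected by clipping. The other blocks do not move, because the only valid rounding of $0$ is $0$. The last coordinate has batch average at least $\rho$, so $c_t$ becomes positive. Finally, $2bu_t$ becomes the required sum, up to an error of $2\rho b+\frac32\rho b\le4\Delta$. ∎

### A.7 Proof of Theorem 4

**(a) and (b).** Take $\delta=1/32$, and consider the noisy-sum algorithm of Section A.5. Suppose it is $(\delta,\gamma)$-testable. Its expected loss on every $\mu_s$ is at most $1/8+\delta$. On the other hand, apply (6) to its output under $\mu_{\mathrm u}$, and then Lemma 1(b). Its expected loss, averaged over $s$, is at least
$$
\frac14-\frac1{2\sqrt k}-\delta-\frac1{k\gamma^2}.
$$
For $n\ge9$ this forces $\gamma^{-2}\ge k/32$.

In case (a), $\gamma^{-2}\le2^{20+n/2}e^{2Cp/\Delta^2}$, and the claim follows.

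In case (b), use the noise (8), which has $\sigma\ge1$ for large $n$. Theorem 1 applies with $r=\lceil4eB+\log_2(4m/\delta)\rceil$, and gives $\ln(1/\gamma)=O((B+\log n)\log n)$. Hence $B=\Omega(n/\log n)$. The claim follows because $B=O(\ell p\log(n)/\Delta^2)$.

**(c)** Put $M=2^{13}\Delta^2$, so that $2^{13}n\le M\le b$. For distinct nonzero $s,s'$, let $G_{s,s'}$ be the set of $x$ with $\langle s,x\rangle=1$ and $\langle s',x\rangle=0$ modulo $2$. This set has density $1/4$.

Choose $A\subseteq\mathcal X$ by including each point independently with probability $M/b$. Since $2^nM/b\ge2^{13}n$, Chernoff and union bounds let us fix an $A$ of density at most $2M/b$, for which every $A\cap G_{s,s'}$ has density at least $M/(8b)$.

Next, let $\Phi:\mathcal X\to\{0,\pm1\}^q$ vanish outside $A$ and have independent uniform signs on $A$. Suppose that multisets $S,S'$ in $A$ have size at most $4M$ and $\|S-S'\|_1\ge M/16$. Their difference is an integer vector, so $\|S-S'\|_2/2\ge\sqrt M/8>8\Delta$. By (5), each coordinate of their $\Phi$-sums differs by more than $8\Delta$ with probability at least $3/16$. There are at most $(2^n+1)^{8M}$ such pairs. With $q=O(nM)$, we can thus fix a $\Phi$ that separates every pair by more than $8\Delta$ in some coordinate.

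Ask one label sum, with label $1$ and map $\Phi$. Output the parity of any nonzero $s'$ for which some multiset in $A\cap\{x:\langle s',x\rangle=1\}$, of size at most $4M$, matches the answer within $4\Delta$.

Under $\mu_s$, except with probability $e^{-2M/3}+2^ne^{-M/64}\le1/8$, the batch has at most $4M$ points in $A$ and at least $M/16$ points in each $A\cap G_{s,s'}$. In that case the true $s$ qualifies, and the separation property excludes every other $s'$. Lemma 3 completes the proof. ∎

### A.8 Proof of Theorem 5

#### A.8.1 Reconstructing most of a batch

**Lemma 4.** *Let $L\le M$ be powers of two, with $M\ge4$. There is an explicit set $\mathcal A\subseteq\{\pm1\}^M$ of size at most $2^LM^6$ with the following property. Suppose that $w\in\mathbb R^M$ has $|\langle a,w\rangle|\le2E$ for all $a\in\mathcal A$, and that $v\in\mathbb Z^M$ has $|v_i|\le2|w_i|$ for all $i$. Then*
$$
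\|v\|_1\le7E+48E^2/L .
$$

*Proof.* Polynomials of degree at most $1$ over $\mathbb F_M$ give a pairwise independent family of $M^2$ maps $h:[M]\to[L]$. Polynomials of degree at most $3$ give a 4-wise independent family of $M^4$ sign vectors $\epsilon$. Let $\mathcal A$ consist of all vectors $a_i=\epsilon_i\theta_{h(i)}$, where $\theta\in\{\pm1\}^L$.

Write $w^{(g)}$ and $v^{(g)}$ for the restrictions to $h^{-1}(g)$. Maximizing over $\theta$, averaging over $\epsilon$ and $h$, and using (5), we get
$$
2E\ge\frac1{\sqrt3}\,\mathbb E_h\sum_g\|w^{(g)}\|_2\ge\frac1{2\sqrt3}\,\mathbb E_h\sum_g\|v^{(g)}\|_2 .
$$
Let $N_g$ count the nonzero entries of $v^{(g)}$, so that $\|v^{(g)}\|_2\ge\|v^{(g)}\|_1/\sqrt{N_g}$ when $N_g>0$. If $v_i\ne0$, then $\mathbb EN_{h(i)}\le1+\|v\|_1/L$. By Jensen's inequality,
$$
\mathbb E_h\sum_g\|v^{(g)}\|_2\ge\frac{\|v\|_1}{\sqrt{1+\|v\|_1/L}} .
$$
Thus $\|v\|_1^2\le48E^2(1+\|v\|_1/L)$, which implies the claim. ∎

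To pass from short vectors to multisets in $\mathcal X$, we combine hashing with an error-correcting code, as in sparse recovery (Gilbert et al., 2010).

**Lemma 5.** *There is a constant $C_0\ge8$ such that, for every power of two $L$, there are a map $\Phi:\mathcal X\to\{\pm1\}^q$ with $q=2^L\mathrm{poly}(n,b,L)$ and a decoder with the following property. For every multiset $S$ of size at most $b$, given $\sum_{x\in S}\Phi(x)$ within $4\Delta$ in each coordinate, the decoder returns a multiset $\hat S$ with*
$$
\|\hat S-S\|_1\le\kappa:=C_0(\Delta+\Delta^2/L).
$$
*Both run in time polynomial in $q$ and the input length.*

*Proof.* Let $M$ be the least power of two exceeding $\max(nb^2,L)$. View $x$ as a polynomial of degree less than $n$ over $\mathbb F_M$. Call $\alpha\in\mathbb F_M$ *good* if $x\mapsto x(\alpha)$ is injective on the support of $S$. At most $\binom b2(n-1)<M/2$ values are not good.

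Fix a binary code $\mathrm{Enc}$ of length $O(n)$ that corrects a constant fraction $c_0$ of errors in polynomial time (Justesen, 1972). For each $\alpha$ and each code position $l$, consider the histogram $u\in\mathbb Z^{2M}$ of the pairs $(x(\alpha),\mathrm{Enc}(x)_l)$ over $x\in S$. Include in $\Phi$ coordinates whose sums are $\langle a,u\rangle$, for every $a$ in the set given by Lemma 4 for dimension $2M$.

By linear programming, find a nonnegative real vector $u'$ that matches these answers within $E=4\Delta$. Round it to the nearest integer vector $\hat u$. Since $u$ is integral, $|\hat u_i-u_i|\le2|u'_i-u_i|$. Lemma 4 gives $\|\hat u-u\|_1\le\kappa_0:=7E+48E^2/L$.

For each $\alpha$, form a candidate multiset as follows. In bucket $j\in\mathbb F_M$, let $\hat c_j$ be a median over $l$ of the total estimated count in its two cells. For each $l$, take the bit whose cell has the larger estimate, and decode the resulting word to $\hat x_j$. Include $\hat c_j$ copies of $\hat x_j$.

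Suppose $\alpha$ is good, so bucket $j$ holds $c_j\ge0$ copies of a single point $x_j$. Let $e_j$ be the $\ell_1$ error in its two cells, averaged over $l$. Then $\sum_je_j\le\kappa_0$ and $|\hat c_j-c_j|\le2e_j$. A wrong bit requires an error of at least $c_j$ at that position. So if $c_j>0$ and $\hat x_j\ne x_j$, then $c_j\le e_j/c_0$. The candidate is therefore within $\kappa_1=(2+2/c_0)\kappa_0$ of $S$.

Output a candidate that is within $2\kappa_1$ of more than half of the candidates. Every good candidate qualifies, and every qualifying candidate is within $3\kappa_1$ of $S$. ∎

#### A.8.2 The upper bound

We describe a label-sum algorithm. Put $K=48C_0$, assume $\rho\le1/K$, and let $k_0=\lceil5\kappa\rceil$. Since $\kappa\ge1$, we have $k_0\le6\kappa$. We first choose $L$ so that
$$
L=O(1+\Lambda),\qquad k_0\le b,\qquad\pi_0:=\Pr[\mathrm{Bin}(b,\varepsilon/4)\ge k_0]\ge\tfrac12e^{-C\Lambda}. \tag{9}
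$$

*Case $\varepsilon\ge K\rho$.* Let $L\ge1$ be the least power of two that is at least $K\Delta\rho/\varepsilon$. Then $L=O(1+\Lambda)$. Both $\Delta$ and $\Delta^2/L$ are at most $b\varepsilon/K$, so $k_0\le b\varepsilon/4$. A binomial variable reaches the floor of its mean with probability at least $1/2$, so $\pi_0\ge1/2$.

*Case $\varepsilon<K\rho$.* Now $\Delta=O(\Lambda)$. Let $L\ge1$ be the least power of two that is at least $\Delta$. Then $k_0\le K\Delta/4\le b/4$. Split the $b$ trials into $k_0$ groups, each of size at least $b/(2k_0)$. Each group contains a success with probability at least $1-e^{-\varepsilon/(2K\rho)}\ge\varepsilon/(4K\rho)$. Hence
$$
\pi_0\ge\Big(\frac\varepsilon{4K\rho}\Big)^{K\Delta/4}\ge e^{-C\Lambda}.
$$

**The algorithm.** Maintain a set $V\subseteq\mathcal H$, initially $\mathcal H$, with majority vote $h_V$. Run $U=\lceil3\ln|\mathcal H|\rceil+1$ phases. Each phase has $J$ rounds for each label, during which $V$ is fixed.

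A round with label $\bar y$ uses the map $\mathbf 1[h_V(x)\ne\bar y]\,\Phi(x)$, with $\Phi$ from Lemma 5. It thus sums $\Phi$ over the multiset $S$ of mistakes of $h_V$ that have label $\bar y$. Decode $\hat S$, and discard its points with $h_V(x)=\bar y$. This does not increase its distance from $S$.

Call the round *productive* if $|\hat S|\ge4\kappa$. At the end of a phase, take its first productive round, if there is one. Delete from $V$ every hypothesis that disagrees with $\bar y$ on more than a quarter of $\hat S$. The final output is $h_V$ from the first phase with no productive round.

**Such a phase exists.** At most $\kappa\le|\hat S|/4$ points of $\hat S$ are spurious, so the target is never deleted. At each point of $\hat S$, at least half of $V$ disagrees with $\bar y$. If a fraction $\theta$ of $V$ is deleted, then $\theta+(1-\theta)/4\ge1/2$, so $\theta\ge1/3$. There are therefore fewer than $U$ updates.

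**Its predictor is accurate.** Each possible $V$ is determined by at most $U$ labeled multisets, each of size at most $b+\kappa\le2b$. So over all data and all roundings, $h_V$ belongs to a fixed family of $e^{O(Unb)}$ predictors.

Fix a phase, and a predictor in this family with loss above $\varepsilon/2$. For one of the two labels, its mistakes have mass above $\varepsilon/4$. The probability that none of the $J$ batches for that label contains $k_0$ such mistakes is at most $e^{-J\pi_0}$. Take
$$
J=\big\lceil C\,(Unb+\ln(1/\varepsilon))/\pi_0\big\rceil .
$$
By a union bound, with probability at least $1-\varepsilon/2$, this failure occurs for no phase and no such predictor.

A batch with $k_0\ge5\kappa$ mistakes forces a productive round, whatever the rounding. On the event above, the output thus has loss at most $\varepsilon/2$ for all roundings, so the error is at most $\varepsilon$. Lemma 3 gives a gradient method with $T=2JU$ and $p=T(q+1)$. The stated bounds follow from (9). ∎

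#### A.8.3 The lower bound

This is the concentration argument of Abbe et al. (2021), applied to a rare region with Bennett's inequality.

Put $\theta=16\varepsilon$, and let $z_*=(0^n,0)$. For a distribution $\mu$, let $\tilde\mu$ draw from $\mu$ with probability $\theta$, and return $z_*$ otherwise. Each $\tilde\mu_s$ is labeled by the parity $s$.

Consider the *reference run*, in which $g_t$ is a lattice point nearest to $\tilde\mu_{\mathrm u}(\phi_t)$. Its $Tp$ scalar queries and its output depend only on the initialization. It is a valid run on data from $\tilde\mu_s$ if, for each of its scalar queries $\phi$,

1. $|\tilde\mu_s(\phi)-\tilde\mu_{\mathrm u}(\phi)|\le\rho/8$, and
2. the batch average of $\phi$ is within $\rho/8$ of $\tilde\mu_s(\phi)$.

The difference in condition 1 is $\theta\langle g_s,\phi\rangle_{\mu_{\mathrm u}}$. By Bessel's inequality, the condition fails for at most $64/\rho^2$ values of $s$.

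For condition 2, the variance of $\phi(z)$ is at most $\mathbb E(\phi(z)-\phi(z_*))^2\le4\theta$. By (4), the condition fails with probability at most
$$
2\exp\Big(-\frac\Delta{32}\ln\Big(1+\frac\rho{16\theta}\Big)\Big)\le2e^{-c\Lambda}.
$$

So for a uniform nonzero $s$, the reference run is invalid with probability at most
$$
P=Tp\Big(\frac{64}{\rho^2k}+2e^{-c\Lambda}\Big).
$$
This union bound does not require the batches to be disjoint.

Since $\mathcal L_{\tilde\mu_s}\ge\theta\mathcal L_{\mu_s}$, inequality (6) shows that the error of the method, averaged over $s$, is at least
$$
\theta\Big(\frac14-\frac1{2\sqrt k}-P\Big)\ge\theta\Big(\frac3{16}-P\Big).
$$
If this is at most $\varepsilon=\theta/16$,ards then $P\ge1/8$, which gives the claimed bound on $Tp$. ∎

## Appendix B: Efficient Simulation of Noise-Tolerant Learners

The learner in Theorem 5(a) may be slow, since it handles an arbitrary class. Reconstruction itself is efficient, so efficient learners that tolerate corrupted examples can be simulated efficiently.

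Let $A$ be a deterministic map from multisets of examples to $[0,1]$-valued predictors. Its error with $m'$ examples and corruption rate $\beta$ is
$$
\mathrm{err}_{m',\beta}(A,\mu)=\mathbb E_{S\sim\mu^{m'}}\ \max_{\|\hat S-S\|_1\le\beta m'}\mathcal L_\mu(A(\hat S)).
$$

**Theorem 6.** *Let $\rho\le1/2$, let $L$ be a power of two, let $b$ divide $m'$, and let $\beta\ge4C_0(\rho+b\rho^2/L)$. There is a one-pass gradient method with $T=2m'/b$ and $p=T2^L\mathrm{poly}(n,b,L)$ whose error on every $\mu$ is at most*
$$
\mathrm{err}_{m',\beta}(A,\mu)+2e^{-\beta^2m'/4}.
$$
*If $A$ and its predictors run in polynomial time and $\rho$ is rational, then the model and its gradient can be evaluated at every iterate in time polynomial in $p$ and the bit length of $\rho$.*

With $L=\Theta(\log n)$, the corruption rate is $O(\rho+b\rho^2/\log n)$.

*Proof.* Use $m'/b$ rounds for each label, and reconstruct the examples with that label by Lemma 5. The total reconstruction error is at most $T\kappa\le\beta m'/2$.

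The multiset being reconstructed consists of $N_1$ positive and $N_0$ negative examples. These counts are independent, with $N_y\sim\mathrm{Bin}(m',\Pr_\mu[\text{label }y])$. Given the counts, the examples are independent draws from the corresponding conditional distributions.

For the analysis, delete random negative examples, or add fresh ones, until there are $m'-N_1$ of them. The result is distributed as a sample $S\sim\mu^{m'}$. The number of changes is $|N_0+N_1-m'|$, which by Hoeffding's inequality exceeds $\beta m'/2$ with probability at most $2e^{-\beta^2m'/4}$.

Outside that event, the reconstructed multiset is within $\beta m'$ of $S$ for all valid roundings. Apply $A$ to it, and implement the procedure by Lemma 3. At each iterate, the prescribed value and gradient require only evaluations of $\Phi$, the decoder and $A$. ∎
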